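\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\AltReg}{\operatorname{Reg}_{\mathrm{Alt}}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Raise}{\textnormal{\textsc{Raise}}}

\title{Alternating Regret, Majorizing Measures, and Cover Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

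\begin{document}
\maketitle

\begin{abstract}
The minimax alternating regret for $d$ experts is $\Theta(\log d)$ [Tao and Zheng 2026; Zhang 2026]. We determine how far this bound can be improved when similar experts have similar losses.

For losses that are $1$-Lipschitz on an arbitrary compact metric space $(U,\rho)$, the minimax alternating regret over long horizons is, up to universal constants, $\gamma_2(U,\sqrt\rho)^2$, where $\gamma_2$ is Talagrand's functional. For the commute-time metric of a graph, it is therefore of the same order as the cover time of the graph.

Our main contribution is the lower bound. It shows that the costs of different scales do not add up; their square roots do. The entropy integral suggested by chaining the $\log d$ bound is thus unattainable. We also obtain tight rates that are new for alternating regret: $\Theta(\log^2T)$ on a Hilbert cube and $\Theta(\log^{3/2}T)$ on the Sobolev ellipsoid, where the earlier algorithms guarantee $O(\sqrt T)$. The adversary makes consecutive losses nearly cancel, and we prove that the earlier technique of nonnegative losses cannot give our bound.
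\end{abstract}

\tableofcontents

\section{Introduction}

We study prediction with expert advice when the experts form a compact metric space $(U,\rho)$ of diameter $D>0$. In round $t$, the learner picks a probability distribution $x_t$ on $U$. The adversary then reveals a loss $c_t:U\to\R$ with
\[
|c_t(u)-c_t(v)|\le\rho(u,v)\qquad\text{for all }u,v\in U.
\]
We write $\ip{c}{x}:=\int c\,\mathrm dx$. Adding a constant to a loss does not affect regret. Hence $d$ points at mutual distance $2$ give the usual expert problem with losses in $[-1,1]$.

\paragraph{Alternating regret.}
When two players update in turns, each strategy faces two consecutive strategies of the opponent, the first of which is already known. This leads to the following benchmark \cite{WTP22,CCK23}, where $c_0:=0$ and $g_t:=c_{t-1}+c_t$:
\[
\AltReg^T:=\sum_{t=1}^T\ip{g_t}{x_t}-\min_{u\in U}\sum_{t=1}^Tg_t(u).\tag{alternating regret}
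\]
If both players keep it below $B$, alternating play reaches an $O(B/T)$-approximate Nash equilibrium in zero-sum games, and an $O(B/T)$-approximate coarse correlated equilibrium in general-sum games \cite{HLLZ25}.

Let $\cR_T(U)$ be the minimax expected alternating regret. It is nondecreasing in $T$, since the choice $c_{t+1}=-c_t$ makes $g_{t+1}=0$. Put $\cR_\infty(U):=\sup_T\cR_T(U)$.

\paragraph{Similar experts.}
After bounds of order $T^{1/3}$ \cite{CCK23,HLLZ25}, Tao and Zheng \cite{TZ26} and, concurrently, Zhang \cite{Zha26} proved that $\cR_\infty=\Theta(\log d)$ for $d$ unrelated experts. The actions of a game are often related, however. They may be bids, prices, or smooth policies, and their number may be infinite.

Let $\cN(r)$ be the least number of sets of diameter at most $r$ that cover $U$. Running the algorithm of \cite{TZ26} on a net gives
\begin{equation}\label{eq:net}
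\cR_T(U)\le\inf_{r>0}\{8\log\cN(r)+2Tr\}.
\end{equation}
One expects to do better by chaining. Choosing among $k$ experts whose losses differ by $r$ costs $\Theta(r\log k)$, and summing over scales suggests the \emph{entropy integral}
\[
I(U):=\int_0^D\log\cN(r)\,\mathrm dr .
\]
We will see that this guess is false. The question we answer is:
\begin{center}
\emph{which function of the metric takes the place of $\log d$?}
\end{center}

\subsection{Our results}

\subsubsection{The minimax alternating regret of a metric space}

A sequence $(\cA_n)_{n\ge0}$ of partitions of $U$ is \emph{admissible} if $\cA_0=\{U\}$, each $\cA_{n+1}$ refines $\cA_n$, and $|\cA_n|\le2^{2^n}$. Write $A_n(u)$ for the cell of $\cA_n$ containing $u$. For $0\le N\le\infty$, define
\[
\Gamma_N(U):=\inf_{(\cA_n)}\ \sup_{u\in U}\ \sum_{n=0}^N\sqrt{2^n\diam A_n(u)},\qquad\Gamma(U):=\Gamma_\infty(U).
\]
Thus $\Gamma(U)=\gamma_2(U,\sqrt\rho)$ is Talagrand's functional \cite{Tal14} for the square root of the metric. For $d$ equidistant points, $\Gamma^2=\Theta(D\log d)$. We write $\lg$ for $\log_2$.

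\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $\kappa>0$ such that, for every finite $V\subseteq U$ with $|V|\ge2$ and every $T\ge(\lg|V|)^{5/4}$,
\[
\cR_T(U)\ge\kappa\,\Gamma(V)^2 .
\]
The bound holds for randomized learners and an oblivious adversary.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
If $T\le2^N$, then $\cR_T(U)\le13\,\Gamma_N(U)^2$, by a deterministic algorithm. If $U$ is finite, a single algorithm guarantees $\AltReg^T\le11\,\Gamma(U)^2$ for all $T$ against adaptive adversaries.
\end{theorem}

Together they give $\cR_\infty(U)=\Theta(\Gamma(U)^2)$ for every $U$ (Corollary~\ref{cor:tight}). In particular, bounded alternating regret is possible exactly when $\gamma_2(U,\sqrt\rho)<\infty$.

\subsubsection{Consequences}

\paragraph{Cover times.}
Ding, Lee, and Peres \cite{DLP12} showed that the same functional governs the time a random walk needs to visit every vertex of a graph. So under the commute-time metric, the minimax alternating regret has the order of the cover time (Corollary~\ref{cor:cover}). We also prove one direction directly: the adversary follows a random walk, and the comparator is the last vertex visited. In this light, the harmonic sum in the lower bound of \cite{TZ26} corresponds to the coupon collector's problem on the complete graph.

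\paragraph{Tight rates.}
Corollary~\ref{cor:rates} gives the following rates for Lipschitz losses, which need not be convex.
\begin{center}
\begin{tabular}{lll}
\toprule
Space $U$ & Bound \eqref{eq:net} & $\cR_T(U)$\\
\midrule
Unit ball of a $k$-dimensional normed space & $O(k\log(1+T/k))$ & $\Theta(\min\{k,T\})$\\
$\log\cN(r)=\Theta(r^{-p})$, $p<1$ & $O(T^{p/(p+1)})$ & $\Theta(1)$\\
Sobolev ellipsoid $\mathcal E=\{u\in\ell_2:\sum_ii^2u_i^2\le1\}$ & $O(\sqrt T)$ & $\Theta(\log^{3/2}T)$\\
Hilbert cube $\mathcal Q=\{u\in\ell_2:|u_i|\le i^{-3/2}\ \forall i\}$ & $O(\sqrt T)$ & $\Theta(\log^2T)$\\
$\log\cN(r)=\Theta(r^{-p})$, $p>1$ & $O(T^{p/(p+1)})$ & $\Theta(T^{1-1/p})$\\
\bottomrule
\end{tabular}
\end{center}
For convex losses the learner can play the barycenter of $x_t$. The first row therefore shows that the $\Omega(\log T)$ bound of \cite{TZ26,Zha26} for online convex optimization requires unbounded Lipschitz constants.

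\paragraph{The entropy integral is unattainable.}
There are $d$-point spaces with $I(U)=O(\log\log d)$ and $\cR_\infty(U)=\Omega((\log\log d)^2)$. The lower bounds of \cite{TZ26} can all be phrased with nonnegative losses, by discarding the known charge $\ip{c_{t-1}}{x_t}$ and counting each comparator loss twice. We show that such an argument never yields more than $O(I(U))$ (Theorem~\ref{thm:separation}).

\subsection{Further related works}

The closest works are \cite{TZ26,Zha26}. Our upper bound borrows their principle of a potential that is concave between the known loss and the negative of the next one, in the form used in \cite{Zha26}. Lemma~\ref{lem:one-scale} is the halving argument of \cite{Zha26}.

Standard regret for experts in metric spaces is studied in \cite{KSU19}. Chaining appears in online algorithms in \cite{CL99,CGGG17}, and majorizing measures in the analysis of sequential complexities in \cite{BDR21}. The nested softmax is the nested logit rule, used for online learning in \cite{MMRZ22}.

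The extraction of a packing tree (Lemma~\ref{lem:tree}) is due to Talagrand \cite{Tal87,Tal14}; we include a proof of the version we need. Our alternating signs form a martingale transform in the sense of Burkholder \cite{Bur84}, whose methods were brought to online learning in \cite{FRS17}. The counts in Section~\ref{sec:cheap} imitate the branching structure of the local times of a random walk on a tree, which is a classical tool for cover times \cite{Ald91}.

\section{An upper bound for every metric space}\label{sec:upper}

\subsection{The extrapolated nested Hedge algorithm}

\paragraph{Nested softmax.}
Consider a finite rooted tree whose nodes are labeled by nonempty subsets of $U$. The root is $U$, and the children of each internal node partition it. Choose one point in each leaf, and let $V$ be the set of chosen points. Given a temperature $s_A>0$ for each internal node $A$, define functions of $y\in\R^V$ by
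\[
\Phi_A(y):=
\begin{cases}
y(v)&\text{if $A$ is a leaf with chosen point $v$},\\
s_A\log\sum_{B\text{ child of }A}\exp(\Phi_B(y)/s_A)&\text{otherwise}.
\end{cases}
\]
Each $\Phi_A$ is smooth and convex. The numbers $q(B\mid A):=\exp((\Phi_B(y)-\Phi_A(y))/s_A)$ are the transition probabilities of a walk down the tree. By the chain rule, $p_A:=\nabla\Phi_A(y)$ is the distribution of the point of $V\cap A$ reached from $A$. Consequently, for every bounded $c:U\to\R$,
\begin{equation}\label{eq:range}
\inf_Ac\le\Phi_A(y+c)-\Phi_A(y)\le\sup_Ac,
\end{equation}
where functions on $U$ are restricted to $V$. At the root we write $\Phi$ and $p$. Induction on the tree gives
\begin{equation}\label{eq:softmax}
\Phi(y)\ge\max_{v\in V}y(v),\qquad
\Phi(0)\le\max_{v\in V}\sum_{\text{internal }A\ni v}s_A\log(\text{number of children of }A).
\end{equation}

\paragraph{Choice of temperatures.}
Fix an admissible sequence and a finite $N$, and let
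\[
\gamma:=\sup_{u\in U}\sum_{n=0}^N\sqrt{2^n\diam A_n(u)}.
\]
The nodes at depth $n$ are the cells of $\cA_n$, and a branch ends when it reaches depth $N$ or a single point. For an internal node $A$ at depth $n$, set
\[
s_A:=7\gamma\sqrt{2^{-n}\diam A}.
\]
The temperatures decrease along every branch. A node at depth $n$ has at most $2^{2^{n+1}}$ children, so \eqref{eq:softmax} gives $\Phi(0)\le14(\log2)\gamma^2\le10\gamma^2$.

\begin{algorithm}[H]
\caption{Extrapolated nested Hedge}\label{alg:hedge}
\begin{algorithmic}[1]
\State Set $y_0=c_0=0$.
\For{$t=1,2,\ldots$}
\State Play $x_t=3\nabla\Phi(y_{t-1})-2\nabla\Phi(y_{t-1}+c_{t-1})$.
\State Observe $c_t$ and set $y_t=y_{t-1}-c_{t-1}-c_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Stability and feasibility]\label{lem:stable}
For every $y$ and every $1$-Lipschitz $c$,
\[
\nabla\Phi(y+c)\le\tfrac43\nabla\Phi(y)\ \text{ coordinatewise},\qquad\nabla^2\Phi(y+c)\preceq\tfrac43\nabla^2\Phi(y).
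\]
In particular, $x_t$ is a probability distribution.
\end{lemma}

\begin{proof}
By \eqref{eq:range}, replacing $y$ by $y+c$ changes $\log q(B\mid A)$ by at most
\[
\frac{\diam A}{s_A}=\frac{\sqrt{2^n\diam A}}{7\gamma},
\]
where $n$ is the depth of $A$. These numbers sum to at most $1/7$ along a branch. Hence each $p_A(v)$ grows by a factor of at most $e^{1/7}$. This proves the first inequality, which implies $x_t\ge0$. The coordinates of $x_t$ sum to $3-2=1$.

For $g\in\R^V$, differentiating twice and using the law of total variance gives
\[
\nabla^2\Phi_A[g,g]=\sum_Bq(B\mid A)\nabla^2\Phi_B[g,g]+\frac1{s_A}\Big(\Var_{p_A}(g)-\sum_Bq(B\mid A)\Var_{p_B}(g)\Big).
\]
Let $A'$ be the parent of $A$, with $1/s_{A'}:=0$ at the root. Unrolling the recursion, and using $p(v)=p(A)p_A(v)$ for $v\in V\cap A$, yields
\[
\nabla^2\Phi[g,g]=\frac12\sum_{A\text{ internal}}\Big(\frac1{s_A}-\frac1{s_{A'}}\Big)\sum_{v,v'\in V\cap A}p(v)\,p_A(v')\,(g(v)-g(v'))^2 .
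\]
Every term is nonnegative and grows by a factor of at most $e^{2/7}<4/3$.
\end{proof}

\subsection{A potential proof of the upper bound}

\paragraph{Potential function.}
Define
\[
\Psi(y,c):=3\Phi(y)-\Phi(y+c)-\Phi(y-c),
\]
and note that $\Psi(y,c)=\Psi(y,-c)$.

\begin{lemma}[Decrease of the potential]\label{lem:potential}
For every $t\ge1$, we have $\ip{g_t}{x_t}\le\Psi(y_{t-1},c_{t-1})-\Psi(y_t,c_t)$.
\end{lemma}

\begin{proof}
For $\theta\in[0,1]$, let $y^\theta:=y_{t-1}-\theta g_t$ and $c^\theta:=c_{t-1}-\theta g_t$, and put $G(\theta):=\Psi(y^\theta,c^\theta)$. The function $c^\theta=(1-\theta)c_{t-1}-\theta c_t$ is $1$-Lipschitz, and $y^\theta-c^\theta$ does not depend on $\theta$. Hence $G'(0)=-\ip{g_t}{x_t}$ and
\[
G''(\theta)=3\nabla^2\Phi(y^\theta)[g_t,g_t]-4\nabla^2\Phi(y^\theta+c^\theta)[g_t,g_t].
\]
This is nonpositive by Lemma~\ref{lem:stable}, applied at $y^\theta+c^\theta$ with the shift $-c^\theta$. So $G(1)\le G(0)+G'(0)$. Finally, $G(1)=\Psi(y_t,-c_t)=\Psi(y_t,c_t)$.
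\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\Psi(0,0)=\Phi(0)\le10\gamma^2$. By \eqref{eq:range} and \eqref{eq:softmax},
\[
\Psi(y_T,c_T)\ge\Phi(y_T)-D\ge-\min_{v\in V}\sum_{t=1}^Tg_t(v)-D.
\]
Since $D\le\gamma^2$, summing Lemma~\ref{lem:potential} bounds the alternating regret against $V$ by $11\gamma^2$.

Each $u\in U$ lies within $\diam A_N(u)\le2^{-N}\gamma^2$ of $V$, and each $g_t$ is $2$-Lipschitz. For $T\le2^N$, competing with all of $U$ therefore adds at most $2\gamma^2$. Taking the infimum over admissible sequences proves the first claim. If $U$ is finite, take an optimal sequence and an $N$ for which $\cA_N$ consists of single points. Then $V=U$ and $\gamma=\Gamma(U)$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

\paragraph{Proof overview.}
The adversary moves a Lipschitz function from $0$ to a constant height $L$. It uses two kinds of increments: nonnegative \emph{payments} and mean-zero \emph{bets}. It plays the current function with alternating signs, so that the learner profits from neither kind. An expert that reaches height $L$ with total payment at most $L/4$ then witnesses regret $\Omega(L)$.

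To produce such an expert, we arrange the experts in a tree of clusters. Whenever a cluster must be raised, its subclusters play double or nothing: each is raised for free, or has to be raised twice. Suppose a cluster must be raised by $\Lambda$ in total and has $k$ subclusters of radius $R$. The luckiest of them needs only about $\Lambda-\sqrt{\Lambda R\log k}$.

The key point is that \emph{this entire remainder is staked again at the next scale}. So $\sqrt\Lambda$ falls by about $\sqrt{R\log k}$ at every level, and we can take $\sqrt L$ to be of the order of the sum of these terms.

\subsection{Two reductions}

The first lemma handles a single scale.

\begin{lemma}[One scale]\label{lem:one-scale}
If $U$ contains $2^b$ points at mutual distance at least $r$, where $b\ge1$ is an integer, then $\cR_b(U)\ge br/2$. In particular, $\cR_1(U)\ge D/2$.
\end{lemma}

\begin{proof}
Let $W_0$ be the set of these points. In round $t$, split $W_{t-1}$ into two halves of equal size, let $W_t$ be one of them chosen uniformly, and set $c_t:=\rho(\cdot,W_t)$. The distances from any point to the two halves sum to at least $r$. Since $c_{t-1}\ge0$, the learner loses at least $r/2$ per round in expectation. The point in $W_b$ loses nothing.
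\end{proof}

The second lemma is the source of the interaction between scales.

\begin{definition}[Schedule]
A \emph{schedule} with $S$ steps is a sequence $a_1,b_1,\ldots,a_S,b_S$ of random functions on $U$, defined on a finite probability space with a filtration $(\cF_s)$, such that:
\begin{itemize}
\item the \emph{payment} $a_s$ is nonnegative and $\cF_{s-1}$-measurable;
\item the \emph{bet} $b_s$ is $\cF_s$-measurable, and $\E[b_s\mid\cF_{s-1}]=0$.
\end{itemize}
We write $m_t$ for the sum of the first $t$ functions, and $P:=\sum_sa_s$ for the total payment.
\end{definition}

\begin{lemma}[From schedules to losses]\label{lem:schedule}
If every $m_t$ is $\lambda$-Lipschitz, then
\[
\lambda\,\cR_{2S}(U)\ge\E\max_{u\in U}\big(m_{2S}(u)-2P(u)\big).
\]
\end{lemma}

\begin{proof}
Draw the schedule in advance and set $c_t:=(-1)^{t+1}m_t/\lambda$. Then $\lambda g_t=(-1)^{t+1}(m_t-m_{t-1})$, that is,
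\[
\lambda g_{2s-1}=a_s,\qquad\lambda g_{2s}=-b_s .
\]
The learner's loss in odd rounds is nonnegative. Its strategy $x_{2s}$ is determined by $\cF_{s-1}$ and its own independent randomness, so its loss in even rounds has mean zero. On the other hand, $\lambda\sum_tg_t=P-\sum_sb_s=2P-m_{2S}$. This gives the bound on average over the schedule, and hence for some fixed loss sequence.
\end{proof}

\subsection{The double-or-nothing construction}

\begin{definition}[Packing tree]
A \emph{packing tree} in $V\subseteq U$ with radius $R_0$ and depth $h$ is a finite rooted tree with all leaves at depth $h$, in which each node $v$ has a center $z_v\in V$. With $R_j:=100^{-j}R_0$, we require that the centers of the children of a node $v$ at depth $j$ lie within $0.8R_j$ of $z_v$ and at mutual distance at least $4R_{j+1}$. The \emph{value} of the tree is
\[
\min_{\text{branches}}\ \sum_{j=1}^h\sqrt{R_j\lg k_j},
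\]
where $k_j$ is the number of children of the branch's node at depth $j-1$.
\end{definition}

A node may have one child, so a tree can be extended to any larger depth without changing its value. The next lemma is proved in Appendix~\ref{app:tree}.

\begin{lemma}[Large packing trees exist]\label{lem:tree}
Every finite $V\subseteq U$ with $|V|\ge2$ contains a packing tree with radius $R_0\le2D$ whose value $\nu$ satisfies $\Gamma(V)\le C(\nu+\sqrt D)$, where $C$ is a universal constant.
\end{lemma}

\paragraph{Bump functions.}
Fix a packing tree. To the root we attach the constant function $\psi_{\rm root}\equiv R_0$. To a node $v$ at depth $j\ge1$ we attach
\[
\psi_v(u):=\min\big\{R_j,\ \max\{0,\,2R_j-\rho(u,z_v)\}\big\},\qquad u\in U.
\]

\begin{lemma}[Properties of the bumps]\label{lem:bumps}\leavevmode
\begin{enumerate}
\item[(i)] For every internal node $v$, we have $\sum_{w\text{ child of }v}\psi_w\le\psi_v/100$.
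\item[(ii)] Let $\ell$ be a leaf and let $v$ have depth $j$. Then $\psi_v(z_\ell)$ is $R_j$ if $v$ is on the branch to $\ell$, and $0$ otherwise.
\item[(iii)] If $|\theta_v|\le2$ for all non-root $v$, then $\sum_v\theta_v\psi_v$ is $2$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
Embed $U$ isometrically in a normed space, for instance by $u\mapsto\rho(u,\cdot)$ with the supremum norm. Extend the bumps by the same formulas. For $v$ at depth $j$, let $K_v$ be the closed ball of radius $R_j$ about $z_v$, and $O_v$ the open ball of radius $2R_j$. Then $\psi_v=R_j$ on $K_v$, and $\psi_v=0$ outside $O_v$ unless $v$ is the root.

For the children $w$ of $v$, the balls $O_w$ are pairwise disjoint. They lie in $K_v$ because $0.8R_j+2R_{j+1}\le R_j$. This proves (i) and (ii).

It also shows that the shells $O_v\setminus K_v$ are pairwise disjoint. Along the segment from $u$ to $u'$, the function $\psi_v$ changes by at most the length of the part of the segment inside its shell. So $\sum_v|\psi_v(u)-\psi_v(u')|\le\rho(u,u')$, and the root contributes nothing. This proves (iii).
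\end{proof}

\paragraph{Recursive construction.}
Algorithm~\ref{alg:raise} produces a schedule whose terms sum to $\psi_v$. For $v$ at depth $j$ it takes exactly $S_j$ steps, where $S_h:=1$ and $S_j:=100(1+2S_{j+1})$. Thus $S_j\le300^{h-j}$. When several calls run simultaneously, we add their payments and add their bets in each step. If none is running, both are zero.

\begin{algorithm}[H]
\caption{$\Raise(v)$, for a node $v$ at depth $j$}\label{alg:raise}
\begin{algorithmic}[1]
\If{$v$ is a leaf}
\State Make one step with payment $\psi_v$ and bet $0$.
\Else
\For{$100$ repetitions}
\State Draw a fresh uniform sign $\sigma_w\in\{-1,1\}$ for each child $w$ of $v$.
\State Make one step with payment $\psi_v/100-\sum_w\psi_w$ and bet $\sum_w\sigma_w\psi_w$.
\State In the next $2S_{j+1}$ steps, simultaneously for all $w$ with $\sigma_w=-1$, call $\Raise(w)$ twice in succession.
\EndFor
\EndIf
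\end{algorithmic}
\end{algorithm}

The full construction calls $\Raise(\mathrm{root})$ $n\ge1$ times in succession. Let $L:=nR_0$. For a node $v$ at depth $j$, let $n_v$ be the total number of calls to $\Raise(v)$, and put $\Lambda_v:=n_vR_j$.

\begin{lemma}[Validity of the construction]\label{lem:valid}
The construction is a schedule with $S=nS_0$ steps. Every $m_t$ is $2$-Lipschitz, $m_{2S}\equiv L$, and $P(z_\ell)=\Lambda_\ell$ for every leaf $\ell$.
\end{lemma}

\begin{proof}
Let $\cF_s$ be generated by the signs used in the first $s$ steps. The payment in a step, and the set of nodes that bet in it, are determined by earlier signs. The bets use fresh signs, and the payments are nonnegative by Lemma~\ref{lem:bumps}(i). So we have a schedule.

We claim that the terms of $\Raise(v)$ sum to $\psi_v$, and that each partial sum has the form
\[
\theta_v\psi_v+\sum_{w\text{ strictly below }v}\theta_w\psi_w,\qquad\theta_v\in[0,1],\quad\theta_w\in[-2,0].
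\]
This is clear for a leaf. For an internal node, consider one repetition. The payment increases $\theta_v$ by $1/100$ and moves the coefficient of each child from $0$ to $-1$. The bet then moves it to $0$ or $-2$. In the latter case, by induction, the two recursive calls bring it back to $0$ through values in $[-2,0]$. They keep all deeper coefficients in $[-2,0]$ and return them to $0$. This proves the claim. It follows that $m_{2S}\equiv L$, and Lemma~\ref{lem:bumps}(iii) gives the Lipschitz bound.

By Lemma~\ref{lem:bumps}(ii), the payment $\psi_v/100-\sum_w\psi_w$ of an internal node vanishes at $z_\ell$. So do the payments of all leaves other than $\ell$. Each call to $\Raise(\ell)$ pays $R_h$ at $z_\ell$.
\end{proof}

\subsection{Finding a cheap comparator}\label{sec:cheap}

We need the following standard estimate, proved in Appendix~\ref{app:signs}. For independent uniform signs and integers $k\ge1$, $M\ge0$,
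\begin{equation}\label{eq:signs}
\E\max_{w\le k}\sum_{i=1}^M\sigma_{w,i}\ge\frac15\min\big\{M,\sqrt{M\lg k}\big\}.
\end{equation}

\begin{lemma}[Cost of the comparator]\label{lem:cheap}
Suppose that the tree has value at least $5120\sqrt L$, and that $R_j\lg k_j\le L$ for every branch and every $j$. Then $\E\min_{\ell\text{ leaf}}\Lambda_\ell\le L/4$.
\end{lemma}

\begin{proof}
Realize the randomness by giving each non-root node $w$ its own independent signs $\sigma_{w,1},\sigma_{w,2},\ldots$, used in order. Let $\cG_j$ be generated by the signs of all nodes at depth at most $j$. If $w$ has depth $j$ and parent $v$, then $n_w=\sum_{i\le100n_v}(1-\sigma_{w,i})$. Equivalently,
\begin{equation}\label{eq:branching}
\Lambda_w=\Lambda_v-R_j\sum_{i=1}^{\Lambda_v/R_j}\sigma_{w,i}.
\end{equation}
In particular, $\Lambda_w$ is $\cG_j$-measurable.

Walk down from the root, always moving to the first child that minimizes $\Lambda_w$. Let $X_0=L,X_1,\ldots,X_h$ be the values of $\Lambda$ on this branch. Put $e_j:=\sqrt{R_j\lg k_j}$, which is $\cG_{j-1}$-measurable. By \eqref{eq:signs} and \eqref{eq:branching},
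\begin{align}
\E[X_{j-1}-X_j\mid\cG_{j-1}]&\ge\tfrac15\min\big\{X_{j-1},\,e_j\sqrt{X_{j-1}}\big\},\label{eq:drift}\\
\E[X_j^2\mid\cG_{j-1}]&\le X_{j-1}^2+R_jX_{j-1}.\notag
\end{align}
The second line uses $0\le X_j\le\Lambda_w$ for the first child $w$. Thus $(X_j)$ is a nonnegative supermartingale, and $\E X_h^2\le L^2+L\sum_{j\ge1}R_j\le2L^2$.

Let $B$ be the event that $X_j>L/8$ for all $j\le h$. Since $e_j\le\sqrt L$, the right side of \eqref{eq:drift} is at least $e_j\sqrt L/40$ on $B$. It is nonnegative everywhere, and $\sum_je_j\ge5120\sqrt L$ on every branch. Summing over $j$ and taking expectations gives
\[
L\ge\E[X_0-X_h]\ge128L\Pr(B).
\]
By Cauchy--Schwarz, $\E[X_h\mathbf 1_B]\le\sqrt{2L^2/128}=L/8$. Optional stopping at the first $j$ with $X_j\le L/8$ gives $\E[X_h\mathbf 1_{B^c}]\le L/8$. Hence $\E X_h\le L/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d:=|V|$, so that $T\ge\lg d$. Take the tree of Lemma~\ref{lem:tree}, with value $\nu$. Lemma~\ref{lem:one-scale} gives $\cR_T(U)\ge D/2\ge R_0/4$. It therefore suffices to prove $\cR_T(U)=\Omega(\nu^2)$ when $\nu^2\ge10^8R_0$. Set
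\[
n:=\lfloor10^{-8}\nu^2/R_0\rfloor\ge1,\qquad L:=nR_0\in\big[\tfrac12 10^{-8}\nu^2,\ 10^{-8}\nu^2\big].
\]
If some node at depth $j-1$ has $k$ children with $R_j\lg k>L$, then Lemma~\ref{lem:one-scale} gives $\cR_T(U)\ge2R_j\lfloor\lg k\rfloor>L$, and we are done. Assume there is no such node.

We next cut the tree so that the construction fits in $T$ rounds. A node has at most $d$ children, so the levels deeper than $h$ contribute at most $\sqrt{R_h\lg d}/9$ to any branch. In particular, $R_0\lg d>\nu^2$. Let $h\ge1$ be the least integer with $R_h\lg d\le\nu^2$, and cut or extend the tree to depth $h$. Its value remains at least $8\nu/9\ge5120\sqrt L$. By the minimality of $h$,
\[
100^{h-1}<\frac{R_0\lg d}{\nu^2}\le\frac{\lg d}{10^8\,n}.
\]
Since $300<100^{5/4}$, the number of rounds is
\[
2nS_0\le600\,n\,(100^{h-1})^{5/4}\le(\lg d)^{5/4}\le T.
\]
Lemmas~\ref{lem:schedule}, \ref{lem:valid}, and \ref{lem:cheap} now give
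\[
2\,\cR_T(U)\ge L-2\,\E\min_\ell\Lambda_\ell\ge L/2.\qedhere
\]
\end{proof}

\begin{corollary}[Minimax alternating regret]\label{cor:tight}
Every compact metric space satisfies
\[
\kappa\,\Gamma(U)^2\le\cR_\infty(U)\le13\,\Gamma(U)^2 .
\]
If $U$ has $d$ points, the same bounds hold for $\cR_T(U)$ whenever $T\ge(\lg d)^{5/4}$.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:lower} and \ref{thm:upper}, it remains to check that $\Gamma(U)\le s$ if $\Gamma(V)<s$ for all finite $V\subseteq U$. Encode $\cA_n$ as a coloring of $U$ with $2^{2^n}$ colors, or one color if $n=0$. Refinement and the bound $s$ can be expressed by conditions that each involve finitely many points and levels. Any finitely many of these conditions can be met, so Tychonoff's theorem gives colorings that meet them all.
\end{proof}

\section{Cover times and tight rates}\label{sec:consequences}

\subsection{Cover times}

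For an irreducible Markov chain on a finite set $U$, let $H(z,u)$ be the expected time to reach $u$ from $z$, with $H(u,u)=0$. The \emph{commute-time metric} is $\rho(u,v):=H(u,v)+H(v,u)$. The \emph{cover time} $t_{\rm cov}$ is the expected time to visit every state, from the worst starting state.

\begin{corollary}[Alternating regret and cover time]\label{cor:cover}
For the simple random walk on any finite connected graph, $\cR_\infty(U)=\Theta(t_{\rm cov})$ with universal constants. For every finite irreducible chain, $\cR_\infty(U)\ge t_{\rm cov}/5$.
\end{corollary}

\begin{proof}
By \cite[Theorem 1.2]{DLP12}, every finite connected graph satisfies $t_{\rm cov}=\Theta(\gamma_2(U,\sqrt\rho)^2)$ with universal constants. Corollary~\ref{cor:tight} then gives the first claim.

For the second, run the chain $(Z_s)$ from the worst starting state, with its natural filtration. Let $\tau$ be the first time by which every state has been visited, and let $M_s:=s+H(Z_s,\cdot)$. The triangle inequality for $H$ shows that $M_s$ is $1$-Lipschitz. By first-step analysis, $\E[M_{s+1}(u)\mid\cF_s]\ge M_s(u)$, with equality unless $u=Z_s$. Hence
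\[
m_{2s-1}:=\E[M_{s\wedge\tau}\mid\cF_{s-1}],\qquad m_{2s}:=M_{s\wedge\tau}\qquad(1\le s\le S)
\]
are the partial sums of a schedule, and they are $1$-Lipschitz.

Some state $u$ is not visited before time $S\wedge\tau$. It satisfies $P(u)=H(Z_0,u)\le D$ and $m_{2S}(u)\ge S\wedge\tau$. Apply Lemma~\ref{lem:schedule} and let $S\to\infty$ to get $\cR_\infty(U)\ge t_{\rm cov}-2D$. Finally, $D\le2\cR_\infty(U)$ by Lemma~\ref{lem:one-scale}.
\end{proof}

\subsection{Tight rates in the horizon}

Suppose that for each $n\ge0$, the space $U$ can be partitioned into at most $2^{2^n}$ sets of diameter at most $\delta_n$. Let $\cA_n$ be the common refinement of the partitions with index less than $n$. This sequence is admissible, so
\begin{equation}\label{eq:dudley}
\Gamma_N(U)\le\sqrt D+\sum_{n<N}\sqrt{2^{n+1}\delta_n}.
\end{equation}

\begin{corollary}[Tight rates]\label{cor:rates}
For $T\ge2$, the following hold.
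\begin{enumerate}
\item[(a)] The unit ball of a $k$-dimensional normed space has $\cR_T=\Theta(\min\{k,T\})$.
\item[(b)] If $\log\cN(r)=\Theta(r^{-p})$ as $r\to0$, then $\cR_T=\Theta(1)$ for $0<p<1$ and $\cR_T=\Theta(T^{1-1/p})$ for $p>1$. Here the constants depend on the space.
\item[(c)] With the $\ell_2$ metric, $\cR_T(\mathcal Q)=\Theta(\log^2T)$ and $\cR_T(\mathcal E)=\Theta(\log^{3/2}T)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We use Theorem~\ref{thm:upper} with $N=\lceil\lg T\rceil$.

(a) A volume comparison gives $\cN(r)\le(1+4/r)^k$. So we may take $\delta_n=8\cdot2^{-2^n/k}$, and \eqref{eq:dudley} is $O(\sqrt k)$. Also, $\cR_T\le2TD=4T$. The ball contains $2^k$ points at mutual distance at least $1/2$, so Lemma~\ref{lem:one-scale} gives the lower bound.

(b) Here $\delta_n=O(2^{-n/p})$, and \eqref{eq:dudley} gives the upper bounds. A maximal $r/2$-separated set has at least $\cN(r)$ points. So there are $2^T$ points at mutual distance $\Omega(T^{-1/p})$, and Lemma~\ref{lem:one-scale} gives $\cR_T=\Omega(T^{1-1/p})$. It also gives $\cR_T\ge D/2$.

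(c) \emph{Upper bounds.} Fix an integer $M\ge1$, and cut each of the first $M$ sides of $\mathcal Q$ into intervals of length at most $M^{-3/2}$. This gives at most $\prod_{i\le M}3(M/i)^{3/2}\le e^{3M}$ cells. Their squared diameters are at most $M^{-2}+4\sum_{i>M}i^{-3}\le3M^{-2}$. Thus $\log\cN(r)=O(1/r)$ for $\mathcal Q$, and \eqref{eq:dudley} gives $\Gamma_N(\mathcal Q)=O(N)$.

For $\mathcal E$ we use Talagrand's ellipsoid theorem \cite[Section 4.1]{Tal14}. It states that an ellipsoid in $\ell_2$ with nonincreasing semi-axes $\alpha_i$ has an admissible sequence with
\[
\sup_u\Big(\sum_{n\ge0}\big(2^n\diam A_n(u)\big)^2\Big)^{1/2}=O\big(\sup_ii\,\alpha_i\big).
\]
Here $\alpha_i=1/i$, so H\"older's inequality gives $\Gamma_N(\mathcal E)=O(N^{3/4})$. The same step appears in Talagrand's proof of the Leighton--Shor matching theorem.

\emph{Lower bounds.} Let
\[
V_k:=\{u\in\ell_2:\ u_i=\pm i^{-3/2}\text{ for }i\le k,\ \ u_i=0\text{ for }i>k\}\subseteq\mathcal Q,
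\]
with the uniform probability measure. Fix an admissible sequence on $V_k$ and an $n$ with $M:=2^{n+4}\le k$. Two points at distance at most $1/M$ differ in at most $M/4$ of the first $M$ coordinates. By Hoeffding's inequality, a set of diameter at most $1/M$ has measure at most $e^{-M/8}$. Cells of $\cA_n$ with such a diameter therefore have total measure at most $(2/e^2)^{2^n}<1/2$. So $\E_u\sqrt{2^n\diam A_n(u)}\ge1/8$, and summing over $n$ gives
\begin{equation}\label{eq:cube}
\Gamma(V_k)\ge(\lfloor\lg k\rfloor-3)/8.
\end{equation}
Theorem~\ref{thm:lower} with $k=\lfloor T^{4/5}\rfloor$ yields $\cR_T(\mathcal Q)=\Omega(\log^2T)$. Moreover, $(1+\log k)^{-1/2}V_k\subseteq\mathcal E$, and $\Gamma^2$ scales linearly with the metric. Hence $\cR_T(\mathcal E)=\Omega(\log^{3/2}T)$. Bounded values of $T$ are covered by $\cR_T\ge D/2$.
\end{proof}

\subsection{Separation from the entropy integral}

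\begin{theorem}[Cancellation is necessary]\label{thm:separation}\leavevmode
\begin{enumerate}
\item[(a)] The space $V_k$, which has $2^k$ points, satisfies $I(V_k)=O(\log k)$ and $\cR_\infty(V_k)=\Omega(\log^2k)$.
\item[(b)] On every finite $U$, some learner guarantees, for all $T$ and all nonnegative $1$-Lipschitz losses,
\[
\sum_{t=1}^T\ip{c_t}{x_t}-2\min_{u\in U}\sum_{t=1}^Tc_t(u)\le256\,I(U).
\]
\end{enumerate}
\end{theorem}

Part (a) follows from \eqref{eq:cube} and the bound $\log\cN(r)=O(\min\{k,1/r\})$ for $V_k\subseteq\mathcal Q$. Part (b) is proved in Appendix~\ref{app:nonnegative}. Its left side is the quantity through which \cite{TZ26} obtain their multiscale lower bound. No choice of nonnegative losses in that approach can therefore prove Theorem~\ref{thm:lower}.

\section{Conclusion}

When the experts carry a metric, the $\log d$ bound on alternating regret improves to $\gamma_2(U,\sqrt\rho)^2$, and by no more than a constant factor beyond that. Two questions remain open. First, Theorem~\ref{thm:lower} uses $(\lg|V|)^{5/4}$ rounds. This is enough for all the rates above, but we do not have a constant-factor formula for every pair $(U,T)$. Second, our constants are far apart, and we do not know the sharp ratio between alternating regret and cover time, even for trees.

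\appendix
\section{Deferred proofs}

\subsection{Existence of packing trees}\label{app:tree}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
For $j\ge-1$, let $r_j:=10^{-j}\diam(V)/8$. For $u\in V$, let $F_j(u)$ be the largest value of a packing tree in $V$ with radius $r_j$ and root center $u$. The maximum exists because nodes of small enough radius cannot have two children. Put $\nu:=\max_u\max\{F_{-1}(u),F_0(u)\}$. A tree attaining $\nu$ has radius at most $r_{-1}\le2D$.

\emph{Greedy partitions.} We build nested partitions $\mathcal B_j$ of $V$ whose cells have diameter at most $8r_j$, starting with $\mathcal B_0=\{V\}$. To split a cell of $\mathcal B_j$, proceed for $i=1,2,\ldots$ as follows. Choose a point $z_i$ that maximizes $F_{j+1}$ among the remaining points of the cell. Remove all remaining points within $4r_{j+1}$ of $z_i$; they form the $i$-th child. Let $i_{j+1}(u)$ be the index of the child containing $u$.

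Suppose that $i_{j+1}(u)=i$. The points $z_1,\ldots,z_i$ lie within $8r_j=0.8r_{j-1}$ of $u$, and at mutual distance more than $4r_{j+1}$. Each was chosen while $u$ was available, so $F_{j+1}(z_l)\ge F_{j+1}(u)$ for $l\le i$. Extend their optimal trees to a common depth and attach them to a root centered at $u$. Since $r_{j+1}=r_{j-1}/100$, this gives
\[
F_{j-1}(u)\ge\sqrt{r_{j+1}\lg i_{j+1}(u)}+F_{j+1}(u).
\]
Summing over $j\ge0$, we obtain
\begin{equation}\label{eq:labels}
\sum_{j\ge1}\sqrt{r_j\lg i_j(u)}\le F_{-1}(u)+F_0(u)\le2\nu .
\end{equation}

\emph{An admissible sequence.} Regard cells at different levels as distinct. Give the level-$j$ cell containing $u$ the length $\ell_j(u):=\sum_{l=1}^j2\lg(2i_l(u))$. Lengths increase by at least $2$ per level. Because $\sum_i(2i)^{-2}<1/2$, the sum of $2^{-\text{length}}$ over all non-root cells is less than $1$. So fewer than $2^{2^n}$ non-root cells have length less than $2^n$, and none does for $n=0$.

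Let $\cA_n$ group the points according to the deepest cell of length less than $2^n$ that contains them. This cell is determined by the corresponding cell for $n+1$, so $(\cA_n)$ is admissible. If the cell for $u$ has level $j$, then $\diam A_n(u)\le8r_j$ and $2^n\le\ell_{j+1}(u)$. Summing a geometric series in $n$ gives
\[
\sum_{n\ge0}\sqrt{2^n\diam A_n(u)}\le4\sum_{j\ge0}\sqrt{8r_j\,\ell_{j+1}(u)}\le16\sum_{l\ge1}\big(1+\sqrt{\lg i_l(u)}\big)\sum_{j\ge l-1}\sqrt{r_j}.
\]
The inner sum is $O(\sqrt{r_l})$. By \eqref{eq:labels}, the right side is $O(\sqrt D+\nu)$.
\end{proof}

\subsection{The maximum of independent random walks}\label{app:signs}

\begin{proof}[Proof of \eqref{eq:signs}]
We may assume $k\ge2$ and $M\ge1$. Let $b:=\min\{M,\lfloor\lg k\rfloor\}$, and split $\{1,\ldots,M\}$ into $b$ blocks of length at least $M/(2b)$. Run a knockout tournament among $2^b$ of the sequences. Matches in round $i$ are decided by the sum over block $i$, with ties broken by position in the bracket.

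Who meets in round $i$ depends only on earlier blocks. Which bracket position goes on to win is independent of the first $i$ blocks. So the champion's sum over block $i$ is distributed as $\max\{Y,Y'\}$, for two independent sums $Y,Y'$ over that block.

A sum $Z$ of independent signs has $\E Z^4\le3(\E Z^2)^2$, so H\"older's inequality gives $\E|Z|\ge\sqrt{\E Z^2/3}$. Hence
\[
\E\max\{Y,Y'\}=\tfrac12\E|Y-Y'|\ge\sqrt{M/(12b)}.
\]
The champion's expected total is thus at least $\sqrt{Mb/12}$. The claim follows from $b\ge\frac12\min\{M,\lg k\}$.
\end{proof}

\subsection{Nonnegative losses}\label{app:nonnegative}

\begin{proof}[Proof of Theorem~\ref{thm:separation}(b)]
Let $\Delta_j:=2^{-j}D$. Starting from $U$ at depth $0$, split each node at depth $j$ into at most $\cN(\Delta_{j+1})$ sets of diameter at most $\Delta_{j+1}$, stopping at single points. Use the nested softmax of Section~\ref{sec:upper} with $s_A:=32\Delta_j$ at depth $j$, and play $x_t=\nabla\Phi(-\sum_{i<t}c_i)$. By \eqref{eq:softmax},
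\[
\Phi(0)\le32\sum_{j\ge0}\Delta_j\log\cN(\Delta_j/2)\le128\,I(U).
\]

Fix $y$ and a nonnegative $1$-Lipschitz $c$, and put $e_A:=\Phi_A(y)-\Phi_A(y-c)$. By \eqref{eq:range} and convexity, $\min_Ac\le e_A\le\ip{c}{p_A}$. Let $A$ be an internal node at depth $j$, and draw $B\sim q(\cdot\mid A)$. Using $\exp(-z)\le1-z+z^2$ for $|z|\le1$, we get
\[
e_A=-s_A\log\E\exp(-e_B/s_A)\ge\E\,e_B-\Var(e_B)/s_A .
\]
Moreover,
\[
\Var(e_B)\le\min\{\Delta_j^2,\ip{c^2}{p_A}\}\le4\ip{\min\{c,\Delta_j\}^2}{p_A},
\]
because either $c\ge\Delta_j$ throughout $A$ or $c\le2\Delta_j$ throughout $A$. Every $z\ge0$ satisfies $\sum_j\min\{z,\Delta_j\}^2/\Delta_j\le4z$. Unrolling the recursion therefore gives
\[
\Phi(y)-\Phi(y-c)\ge\Big\langle c-\frac18\sum_j\frac{\min\{c,\Delta_j\}^2}{\Delta_j},\ p\Big\rangle\ge\frac12\ip{c}{p}.
\]
Summing over the rounds and using \eqref{eq:softmax} yields $\sum_t\ip{c_t}{x_t}\le2\Phi(0)+2\min_u\sum_tc_t(u)$.
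\end{proof}

\end{document}
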